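# Who Is Told at the Switch? Worst-Case Delays in Active Fault Isolation for Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the active fault isolation scheme of Cao, Shu and Lin, a discrete event system runs freely until a fault is detected. A switch then starts a supervisor, which forces and disables events, and an agent, which names the fault type. Both are assumed to know the state estimate at that moment. We ask what happens when only one of them, or neither, is told this estimate. From the switch on, the two observe the same events, and the agent does not observe control decisions. Let $n$ be the number of states that can occur in estimates from the switch on. Among the systems that can still be isolated, the worst optimal delay is $2^{n-O(\log n)}$ if both or neither are told, $2^{n^2/8+O(n\log n)}$ if only the agent is told, and $2^{2^{(1+o(1))n}}$ if only the supervisor is told. In the last case solvability is 2EXPTIME-complete, even when the supervisor already knows the fault type and can only force observable events. If it can only disable observable events, every finite optimal delay is below $2^{n^2+n}$.

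## I. Introduction

A fault in a large system is usually handled in two stages: one first establishes that something has failed, and then finds out what. For discrete event systems, both tasks can be carried out by a diagnoser that follows the observable events [2]. When observation is not enough, a supervisor can steer the system toward informative behavior [3], [5]. Deciding whether such a supervisor exists is EXPTIME-complete, and exponential bounds on its size and delay are known [4].

Cao, Shu and Lin [1] separate the two stages by a switch. No control is applied until a fault is certain. An isolation supervisor, which may force events as well as disable them, is then started together with an isolation agent. Although both start at the switch, they are defined on the entire observation history. The detector must therefore hand its state estimate to both.

An implementation need not do so. The supervisor may be one fixed test procedure, run after every alarm and interpreted with the help of the event log. Alternatively, the supervisor may share a device with the detector, while the agent starts to listen only at the alarm. Isolation from post-detection data is used, for example, for switched affine models in [7]. In this paper, we determine how the worst-case isolation delay depends on who is told.

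The closest quantitative results concern nondeterministic finite state machines. A shortest adaptive distinguishing test can have height $2^n-n-1$ [8]. Preset separating sequences, which ignore all outputs while the test runs, can have length exponential in $n^2$ [9]. Our supervisor is fully adaptive and lacks at most the past. Observers whose states are sets of pairs, or sets of estimates, are used in [10], [11] to verify what one party knows about another. We borrow the use of pairs. Synthesis with public observations is treated by the common-information method [12] and in broadcast environments [13], and our transition system follows that method. Levels of information are known to cost exponentials in general games [14]. Here, however, the two parties see the same events from the switch on, and one of them never acts.

Relative to these works, the contributions are the following.

1) We determine the worst finite optimal delay in all four cases, to first order in the top exponent. The parameter $n$ counts the states that can occur in estimates from the switch on.

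| Told the estimate | Worst finite optimal delay | Solvability |
|---|---|---|
| both (as in [1]), or neither | $2^{n-O(\log n)}$ | in EXPTIME |
| agent only | $2^{n^2/8+O(n\log n)}$ | in EXPTIME |
| supervisor only | $2^{2^{(1+o(1))n}}$ | 2EXPTIME-complete |

The first row is the expected baseline. The constant $1/8$ is smaller than a count of the sets of pairs gives. The upper bounds hold for any number of fault types, and the lower bounds need only two.

2) The lower bounds of the last row hold for systems in which the supervisor knows the fault type at the alarm. The whole delay is spent conveying it to the agent through the plant.

3) We separate the two control mechanisms of [1]. Forcing observable events can require a doubly exponential delay, whereas disabling observable events cannot.

As in [1], an event may be forced only if it is possible at every state the supervisor considers possible. Our doubly exponential construction uses this rule. Tong and Cai [6] study a different rule, under which an impossible forcing command is ignored.

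Sections II and III give the model and the problem. Section IV builds a bipartite transition system, and Section V proves the bounds. Section VI treats a lighting system, and Section VII concludes.

## II. Background

A plant is a finite deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ with observable events $\Sigma_o$, controllable events $\Sigma_c$ and forcible events $\Sigma_{en}$. Fault events are unobservable and are divided into types. Following [1], we assume:

- A1. Every state has an outgoing transition.
- A2. No cycle consists of unobservable events.
- A3. No run contains faults of two types.

We also assume that some fault can occur and that $G$ is diagnosable, so that every fault is detected within a bounded number of events. States carry fault labels, as in the automaton $\hat G$ of [1]. Thus a state is either normal or has a *type*, and transitions from a faulty state preserve its type. A set of faulty states is *pure* if it does not contain two types. The empty set is pure.

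The estimate after a nonempty observation is the set of states reached by the strings that produce it and end in an observable event. The *alarm* is raised at the first observation whose estimate has no normal state. Let $Y_0$ be the set of estimates that can occur at the alarm.

Let $V$ consist of the states that lie in an alarm estimate or are reached from one by a string ending in an observable event. We call $n=|V|$ the *width* of $G$. All $Y$-states of [1] are subsets of $V$, and $n\le |Q|$.

A *decision* is a pair $d=\langle e,\gamma\rangle$, where $e\in\Sigma_{en}\cup\{\sim\}$ is the forced event and $\gamma\subseteq\Sigma_c$ is the disabled set. The symbol $\sim$ means that nothing is forced. A *$d$-run* from $q$ is a string defined at $q$ such that:

- only its last event may be observable;
- if $e\neq{\sim}$ and the string is nonempty, it starts with $e$, and its later events avoid $\gamma$;
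- if $e={\sim}$, all its events avoid $\gamma$.

The decision $d$ is *admissible* at $X\subseteq V$ if every unobservable $d$-run from a state of $X$, including the empty run, extends to a longer $d$-run. This combines the feasibility and liveness requirements of [1]. The decision $\langle\sim,\emptyset\rangle$ is always admissible.

For $\sigma\in\Sigma_o$, let $N_d(X,\sigma)$ be the set of states reached from $X$ by $d$-runs ending in $\sigma$. This map preserves unions and types. Logarithms are to base two.

## III. Problem Statement

**Definition 1.** A *hand-over* is a pair $(\mu,\nu)$ of maps defined on $Y_0$. At an alarm with estimate $y$, the supervisor receives the message $\mu(y)$ and the agent receives $\nu(y)$.

The four *basic* hand-overs take each map to be the identity or a constant. We name them *both*, *neither*, *agent only* and *supervisor only*, according to who receives $y$.

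A supervisor $S$ maps its message and the observation $w\in\Sigma_o^*$ since the alarm to a decision. The alarm estimate $y$ then evolves as
$$y_S(\varepsilon)=y,\qquad y_S(w\sigma)=N_{S(\mu(y),w)}\big(y_S(w),\sigma\big).$$
We call $S$ *admissible* if $S(\mu(y),w)$ is admissible at $y_S(w)$ for all $y$ and $w$.

The agent knows $G$ and $S$. As in [1], it observes plant events but not decisions. With message $\beta$, its estimate is
$$E_S(\beta,w)=\bigcup_{\nu(y)=\beta}y_S(w).$$
It can name the fault type exactly when this set is pure. A pure estimate stays pure when $w$ is extended.

**Definition 2.** The *delay* of $S$ is the least $T$ such that $E_S(\beta,w)$ is pure for all $\beta$ and all $w$ of length $T$. It is $\infty$ if there is no such $T$. The *optimal delay* $D(G,\mu,\nu)$ is the least delay of an admissible supervisor.

***Active fault isolation with a hand-over.*** Given $G$ and $(\mu,\nu)$, decide whether $D(G,\mu,\nu)$ is finite. If it is, we call the instance *solvable* and seek a supervisor attaining it.

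When both are told, this is the problem AFIP-DES of [1] (see Proposition 5 there). Passing on the whole history gains nothing, since one history can be fixed for each alarm estimate.

For the basic hand-overs, let $W_{\rm both}(n)$, $W_{\rm neither}(n)$, $W_{\rm agent}(n)$ and $W_{\rm sup}(n)$ be the largest finite optimal delays among plants of width at most $n$.

## IV. Bipartite Transition System

We extend the transition system of [1], [5] so that it follows all alarms at once.

A $Y$-state is a tuple $\mathbf X=(X_y)_{y\in Y_0}$ of subsets of $V$. Initially $X_y=y$. The tuple is *marked* if $E_\beta=\bigcup_{\nu(y)=\beta}X_y$ is pure for every $\beta$.

A *prescription* $\pi$ assigns a decision to each message of the supervisor. It is *available* at $\mathbf X$ if $\pi(\mu(y))$ is admissible at $X_y$ for all $y$. An available prescription leads to the $Z$-state $(\mathbf X,\pi)$. From there, each $\sigma\in\Sigma_o$ leads to the $Y$-state with components $N_{\pi(\mu(y))}(X_y,\sigma)$.

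Marked states have *rank* $0$. A $Y$-state has rank at most $t+1$ if some available prescription leads only to $Y$-states of rank at most $t$. The rank is the least bound obtained in this way, or $\infty$ if there is none.

**Proposition 1.** The optimal delay equals the rank of the initial $Y$-state.

*Proof.* Allow the problem to start at any $Y$-state. Delay $0$ is achievable exactly at the marked states. An admissible supervisor consists of an available first prescription and, for each $\sigma$, an admissible supervisor for the corresponding successor. These continuations can be chosen independently, because $\sigma$ is observed whatever the message is. By induction on $t$, delay at most $t$ is achievable exactly at the states of rank at most $t$. ∎

Call a map $\Phi$ on $Y$-states a *summary* if $\Phi(\mathbf X)$ determines whether $\mathbf X$ is marked, which prescriptions are available, and the value of $\Phi$ after each prescription and event.

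**Lemma 1.** If the optimal delay $D$ is finite and $\Phi$ is a summary, then some path from the initial $Y$-state visits $D+1$ successive $Y$-states with distinct values of $\Phi$.

*Proof.* At a state of finite rank $t>0$, an optimal prescription has a successor of rank exactly $t-1$. This gives a path with ranks $D,D-1,\dots,0$. By induction on the rank, states with the same summary have the same rank. ∎

## V. Solutions

### A. Upper bounds

For a relation $R$ on $V$, write $R(Z)$ for the image of a set $Z$, and $R(v)$ for $R(\{v\})$. The next lemma uses row spaces of Boolean matrices, a classical tool [16].

**Lemma 2.** Let $R_0,R_1,\dots$ be symmetric relations on $V$ that relate only states of different types. Suppose that
$$R_{t+1}=\bigcup_{(u,v)\in R_t}A_t(u)\times A_t(v)\tag{1}$$
for type-preserving relations $A_t$. Then the sequence has at most $2^n(n+1)^n2^{n^2/8}$ distinct terms.

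*Proof.* Let the $V_i$ be the nonempty type classes of $V$, and put $L_i(R)=\{R(Z):Z\subseteq V_i\}$. Suppose $R'$ comes after $R$, and let $A$ be the composite of the intermediate relations. Then
$$R'(Z)=A\big(R(A^{-1}(Z))\big).\tag{2}$$
Hence $L_i(R')\subseteq\{A(W):W\in L_i(R)\}$, and $|L_i|$ never increases. Since $1\le\sum_i|L_i|\le\sum_i2^{|V_i|}\le2^n$, the sequence splits into at most $2^n$ intervals on which every $|L_i|$ is constant.

Fix such an interval, with first term $R$, and let $R'$ be any of its terms. Then $W\mapsto A(W)$ is a bijection from $L_i(R)$ to $L_i(R')$. We count the possibilities for $R'$.

*Step 1: a core.* Call a member of $L_i(R')$ irreducible if it is nonempty and is not a union of strictly smaller members. Each irreducible member equals $R'(v)$ for some $v\in V_i$. Choose one such $v$ for each $i$ and each irreducible member, and let $C$ be the set of chosen states. Every member is a union of irreducible ones. Hence each $v\in V_i$ has a set $Z_v\subseteq C\cap V_i$ with $R'(v)=R'(Z_v)$.

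*Step 2: the core is copied from $R$.* Let $v\in C\cap V_i$. By (2), $R'(v)$ is the union of the sets $A(R(z))$ with $z\in A^{-1}(v)$, all of which lie in $L_i(R')$. By irreducibility, one of them equals $R'(v)$. Denote the corresponding $z$ by $f(v)$. Injectivity gives $R(f(v))=R(A^{-1}(v))$. For $u,v\in C$, symmetry now yields
$$
\begin{aligned}
(u,v)\in R'&\iff R(f(u))\cap A^{-1}(v)\ne\emptyset\\
&\iff f(u)\in R(A^{-1}(v))\\
&\iff (f(u),f(v))\in R.
\end{aligned}
$$
Thus $C$ and the restriction $R'|_C$ are determined by the partial map $f$ on $V$. There are at most $(n+1)^n$ such maps.

*Step 3: the other states.* For any $Z$ and $v$, symmetry gives
$$v\in R'(Z)\iff R'(Z)\cap Z_v\ne\emptyset.\tag{3}$$
So two sets of the form $R'(Z)$ that agree on $C$ are equal. Consequently, for $v\in V_i$, any $Z\subseteq C\cap V_i$ with $R'(Z)\cap C=R'(v)\cap C$ can serve as $Z_v$. Such a set can be found from $R'|_C$ and the trace $R'(v)\cap C$. By (3), $(u,v)\in R'$ exactly when $R'|_C$ meets $Z_u\times Z_v$. Hence $R'$ is determined by $C$, $R'|_C$ and the traces of the states outside $C$.

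Put $r=|C|$ and $r_i=|C\cap V_i|$. The trace of a state of $V_i$ is one of at most $2^{r_i}$ sets determined by $R'|_C$. It is also a subset of $C\setminus V_i$. So it has at most $2^{\min(r_i,r-r_i)}\le2^{r/2}$ possible values. All traces together have at most $2^{(n-r)r/2}\le2^{n^2/8}$ values. Multiplying the three counts proves the lemma. ∎

**Theorem 1.** Let $G$ have width $n$, and suppose $D=D(G,\mu,\nu)$ is finite.

1. In every case, $D<2^{n2^n}$.
2. If $\mu=\nu$, then $D<2^n$.
3. If $\nu(y)$ determines $\mu(y)$, then $D<4^n(n+1)^n2^{n^2/8}$.
4. If $\Sigma_{en}=\emptyset$ and $\Sigma_c\subseteq\Sigma_o$, then $D<2^{n^2+n}$.

Solvability is in 2EXPTIME for the supervisor-only hand-over, and in EXPTIME for the other three basic hand-overs.

*Proof.* For 1), apply Lemma 1 to the identity map. There are at most $2^{n2^n}$ $Y$-states.

In 2) and 3), no estimate of the agent mixes alarms with different supervisor messages. The problem therefore splits into independent problems, one for each such message, and we may assume that $\mu$ is constant. Put $X=\bigcup_yX_y$. In 2), $\nu$ is then constant too, so $X$ is a summary and Lemma 1 applies.

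In 3), let $R$ relate two states if they have different types and lie in a common $E_\beta$. The $Y$-state is marked exactly when $R=\emptyset$, and availability depends only on $X$. Under a decision $d$ and an event $\sigma$, put $A(v)=N_d(\{v\},\sigma)$. Then $X$ becomes $A(X)$ and $R$ changes as in (1). Thus $(X,R)$ is a summary, and Lemmas 1 and 2 give the bound.

In 4), $N_d(X,\sigma)$ is either empty or equal to $N_{\langle\sim,\emptyset\rangle}(X,\sigma)$. Let $A_w$ be the relation on $V$ induced by $w$ without control. After $w$, each $X_y$ is either $\emptyset$ or $A_w(y)$. So the $Y$-state is determined by $A_w$ and the set $\{y:X_y\neq\emptyset\}$. The relation has at most $2^{n^2}$ values. The set only shrinks along a path, so it takes at most $|Y_0|+1\le2^n$ values there. Apply Lemma 1 to the identity map.

Finally, $Y_0$ can be read from the diagnoser in exponential time, and ranks can be computed in time polynomial in the size of the transition system. That size is at most doubly exponential. In the three basic cases covered by 2) and 3), the summaries give at most exponentially many systems, each of exponential size. ∎

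### B. Plants with prescribed alarms

The following lemma lets us describe a plant by its alarm estimates and its later behavior.

**Lemma 3.** Let $H$ be an automaton satisfying A1 and A2, whose states have types preserved by its transitions. Let $Y$ be a nonempty family of nonempty subsets of states $v_1,\dots,v_N$ of $H$. There is a diagnosable plant satisfying A1–A3 that has $Y_0=Y$ and behaves as $H$ after the alarm. It can be built in either of two ways:

1. with at most $N+1$ additional states;
2. in polynomial time from $H$ and a deterministic automaton accepting the characteristic words of $Y$ in $\{0,1\}^N$.

*Proof.* All added events are new, uncontrollable and not forcible. All except the faults are observable.

For 1), take a normal initial state with an observable loop. For each $v\in\bigcup Y$, a separate fault event of the type of $v$ leads to a new state $[v]$. For each $y\in Y$, an event $h_y$ takes $[v]$ to $v$ for all $v\in y$. The alarms are raised by the events $h_y$, with estimates $y$.

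For 2), trim the given automaton, so that each state has a well-defined depth. Its states are the normal states, and its accepting states get an observable loop. For each transition $a\xrightarrow{1}a'$ that reads the $j$th letter, add a fault of the type of $v_j$ from $a$ to a new state $(a,j)$. The only transition of this state is $(a,j)\xrightarrow{1}(a',j)$. From there on, the states $(\cdot,j)$ copy the $0$- and $1$-transitions. If $a$ is accepting, the only transition of $(a,j)$ is an event $h$ leading to $v_j$.

A normal state remains in the estimate until $h$ occurs, and $h$ follows every fault within $N+1$ events. After the characteristic word of $y$ and then $h$, the estimate is $y$. ∎

In both constructions below, every listed state $v$ has a *twin* $\bar v$ of the same type. The twin is entered only by an unobservable event $\tau$ from $v$, so twins do not count toward the width. Unless stated otherwise, a twin of type $i$ has a *leak* transition $\bar v\xrightarrow{z_i}v$. Every estimate is pure after a leak.

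All events except $\tau$ are observable, and no event is controllable or forcible unless we say so. Forcing $\sigma$ at $X$ leads to $\delta(X,\sigma)$. If $\sigma$ occurs without being forced, the new estimate is $\delta(X,\sigma)\cup\delta(\bar X,\sigma)$.

### C. Only the agent is told

We store an $rm$-bit counter in $r$ estimates, with $m$ bits in each. Since the supervisor does not know which alarm occurred, it must count through all of them together.

**Proposition 2.** For all $r,m\ge1$ there is a plant with two fault types, $r$ alarm estimates and width at most $2r+m+O(\log(2rm))$ whose agent-only optimal delay is finite and at least $2^{rm}$. It has $\Sigma_{en}=\emptyset$ and $\Sigma_c\subseteq\Sigma_o$.

*Proof.* We first describe a program that repeatedly subtracts one from a number with bits $b(j,i)$, where $1\le j\le m$ and $1\le i\le r$. The bits are ordered lexicographically, least significant first. Locations have the form $(j,i,\kappa)$, where $\kappa\in\{0,1\}$ is the borrow. The start is $c_0=(1,1,1)$. The instructions are:

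- $\mathrm{read}(j,i,\kappa,\xi)$, for $j\le m$, $i\le r$ and $\xi\in\{0,1\}$. It goes from $(j,i,\kappa)$ to $(j,i+1,\kappa\wedge\neg\xi)$. It *claims* that $b(j,i)=\xi$ and *writes* $\xi\oplus\kappa$.
- $\mathrm{commit}(j,\kappa)$, for $j\le m$, from $(j,r+1,\kappa)$ to $(j+1,1,\kappa)$.
- $\mathrm{restart}$, from $(m+1,1,0)$ to $c_0$.
- $\mathrm{halt}$, with source $(m+1,1,1)$ and no target.

Give the locations distinct binary words $c[1]\cdots c[\ell]$, with $\ell=O(\log(2rm))$. Put $K_c=\{(h,c[h]):1\le h\le\ell\}$.

The states of type 1 are $p_1,\dots,p_r,t_1,u_1$ and the code states $\{1,\dots,\ell\}\times\{0,1\}$. The states of type 2 are $a_1,\dots,a_r,x_1,\dots,x_m,g,s,t_2,u_2$. The twin $\bar s$ has no leak. An event $\bot_t$ loops at $t_1$ and $t_2$, and an event $\bot_u$ loops at $u_1$ and $u_2$.

Each instruction is a controllable event. An instruction with source $c$ has exactly the following transitions.

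1. It takes $\bar s$ to $t_2$, and every code state outside $K_c$ to $t_1$.
2. If it has a target $c'$, it takes $(h,c[h])$ to $(h,c'[h])$ for every $h$.
3. If it has a target, it loops at $s$, $g$ and all $p_i,a_i,x_j$. The exception is that $\mathrm{commit}(j,\kappa)$ takes $g$ to $x_j$ and is undefined at $x_j$.
4. A read at $(j,i)$ that claims $0$ takes $\bar p_i$ to $u_1$ and $\bar x_j$ to $u_2$.
5. A read at $(j,i)$ that writes $1$ takes $\bar a_i$ to $g$.

The alarm estimates are
$$y_i=\{p_i,a_i,x_1,\dots,x_m,s\}\cup K_{c_0},\qquad 1\le i\le r.$$
Let $b(j,i)=1$ mean that $x_j$ lies in the estimate descended from $y_i$. A decision is admissible at a set containing $s$ exactly when it enables some instruction, because only $\bar s$ can be deadlocked.

Call an instruction *legal* if its source is the current location and it does not claim $0$ for a bit equal to $1$. By induction, after legal instructions other than halt, the $i$th estimate consists of:

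- $p_i$, $a_i$, $s$ and the code of the current location;
- some of $x_1,\dots,x_m,g$;
- possibly $t_2$, and at most one of $u_1,u_2$.

These estimates are not pure. Any event other than an instruction makes them all pure, and so does a legal halt. An instruction with the wrong source puts both $t_1$ and $t_2$ into every estimate. A false claim of $0$ at $(j,i)$ puts both $u_1$ and $u_2$ into the $i$th estimate. In these two cases, repeating $\bot_t$ or $\bot_u$ prevents isolation forever.

While column $j$ is read, its bits do not change, and $g$ enters the $i$th estimate exactly when $1$ is written at $(j,i)$. The commit replaces the column by the written bits and removes $g$. Suppose a legal pass through all columns starts with stored number $B$. The claimed bits form a number $B'\ge B$. If $B'>0$, the pass stores $B'-1$ and restarts. It reaches halt only if $B'=0$. Initially $B=2^{rm}-1$, so halting takes at least $2^{rm}$ passes.

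Now take an admissible supervisor of finite delay. Until halt occurs, extend the observation by an instruction that it enables. Every such instruction must be legal, and the estimates stay impure until halt. So the delay is at least $2^{rm}$.

Conversely, a supervisor can always enable just the next instruction, with a true claim, and stop controlling once all estimates are pure. Its delay is finite. ∎

### D. Only the supervisor is told

An agent that sees an event cannot tell whether it was forced. Forcing preempts $\tau$, but it is feasible only if the event is defined throughout the supervisor's estimate. We use these facts to compute conjunctions inside estimates.

Let $U$ be a finite set of *cells*, two of which are named $\mathit{on}$ and $\mathit{err}$. A *content* is a subset of $U$ containing $\mathit{on}$. There are two kinds of *gates*, both monotone maps on contents:

- $\mathrm{and}(u,v,x)$, with $u\ne v$, adds $x$ if both $u$ and $v$ are present;
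- $\mathrm{clear}(x)$, with $x\neq\mathit{on}$, removes $x$.

A *program* $\Pi$ consists of a finite directed multigraph of locations, a start location $c_0$, and a nonempty family $\mathcal X$ of initial contents. Each edge, called an instruction, carries a gate. A location is of one of four kinds. A *straight* location has one outgoing instruction, and a *final* location has none. A *choice* or *branch* location has at least one, and all its outgoing instructions carry the gate $\mathrm{and}(\mathit{on},\mathit{err},\mathit{on})$, which changes nothing.

A play is a path from $c_0$. The player picks the instruction at choice locations, and an opponent picks it at branch locations. For a path $w$, let $w(X)$ be the result of applying its gates to $X$. The player wins on reaching a final location with $\mathit{err}\notin w(X)$ for every $X\in\mathcal X$. Let $T(\Pi)$ be the least number of moves within which the player can guarantee a win, or $\infty$ if there is none.

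**Lemma 4.** Let $\Pi$ have at most $2^\ell$ straight locations, where $\ell\ge1$, and $k$ other locations. There is a plant with two fault types and width at most $|U|+2\ell(k+2)+2$ whose supervisor-only optimal delay is $T(\Pi)+1$. All its alarm estimates are pure, $\Sigma_c=\emptyset$, and $\Sigma_{en}\subseteq\Sigma_o$.

*Proof.* Give the straight locations distinct binary words of length $\ell$. Give each other location $c$ the word $cc\cdots c$ of length $\ell$, over a letter of its own. For $i=1,2$, the code of $c$ is the set
$$K^i_c=\{(i,h,c[h]):1\le h\le\ell\}$$
of states of type $i$. The other listed states are the cells, which have type 1, and $t_1,t_2$, which have types 1 and 2.

Every instruction is an event. It is forcible unless its source is a branch location. An instruction from $c$ to $c'$ has exactly the following transitions.

1. It takes $(i,h,c[h])$ to $(i,h,c'[h])$ for all $i$ and $h$.
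2. If its gate is $\mathrm{clear}(x)$, it takes $x$ to $\mathit{on}$ and loops at every other cell.
3. If its gate is $\mathrm{and}(u,v,x)$, it is undefined at $u$ and loops at every other cell. It also takes $\bar u$ to $u$ and $\bar v$ to $x$.

A further event $\mathrm{end}$ takes $\mathit{err}$ to $t_1$, takes the states of $K^2_c$ to $t_2$ for final $c$, and loops at $t_1$ and $t_2$.

The alarm estimates are the *leader* $K^2_{c_0}$ and the *followers* $K^1_{c_0}\cup X$ for $X\in\mathcal X$. We use the same names for the estimates descended from them. The supervisor decides separately for each, and the agent's estimate is their union.

We record two facts.

(F1) An instruction defined throughout $K^i_c$ has source $c$. A follower at $c$ can force it only if $c$ is straight, since otherwise it is undefined at $\mathit{on}$.

(F2) Suppose a follower $K^1_c\cup X$ executes an instruction from $c$ to $c'$. Its code becomes $K^1_{c'}$. A clear gate is applied exactly, whether forced or not. For $\mathrm{and}(u,v,x)$, forcing requires $u\notin X$ and leaves $X$ unchanged. Without forcing, $X$ is kept and $x$ is added if $v\in X$. So the new content always contains the value of the gate. It equals that value if the instruction is forced whenever $u\notin X$.

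*The optimal delay is at most $T(\Pi)+1$.* Suppose $T(\Pi)$ is finite, and fix an optimal strategy of the player. For the leader, force the next instruction at straight locations and the strategy's instruction at choice locations. For a follower, force the next instruction whenever the location is straight and forcing is feasible. Force nothing else, and stop controlling once the agent's estimate is pure.

If the next event is a leak, or is one that the leader cannot generate, the agent's estimate becomes pure. The codes of branch and final locations share no state with other codes. Hence every remaining event either continues a play of the strategy or is $\mathrm{end}$ at a final location. Along such a play $w$, (F2) shows that the followers have exactly the contents $w(X)$. A final location is reached within $T(\Pi)$ moves, and no follower then contains $\mathit{err}$. After $\mathrm{end}$, the agent's estimate is $\{t_2\}$.

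*The optimal delay is at least $T(\Pi)+1$.* Let $S$ be admissible with finite delay $D$. Consider paths $w$ from $c_0$ to a location $c$ that the leader can generate under $S$. We claim that the leader is then $K^2_c$, and that the follower started from $X$ is $K^1_c\cup X'$ for a content $X'\supseteq w(X)$.

This holds initially. By (F1), a follower either forces nothing or forces the only instruction leaving $c$. It can therefore generate every instruction leaving $c$. Then (F2) and the monotonicity of gates preserve the claim.

Again by (F1), the leader can generate some outgoing instruction at every non-final location, and every outgoing instruction at a branch location. Let the player always pick an instruction that the leader can generate. Along every resulting play the agent's estimate contains both types. So the play reaches a final location within $D-1$ moves.

Nothing can be forced there. If some $w(X)$ contained $\mathit{err}$, then $\mathrm{end}$ would put both $t_1$ and $t_2$ into the agent's estimate, and it could repeat forever. Hence the player wins, and $T(\Pi)\le D-1$. ∎

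We next let each follower watch one square of a Turing machine tape. Checking a computation at a single hidden square is a standard device in games of imperfect information; see [15].

We use alternating machines with rules $(p,a,a',\Delta,p_0,p_1)$, where $\Delta\in\{-1,0,1\}$. In state $p$, reading $a$, the player picks such a rule. The machine writes $a'$ and moves by $\Delta$, and the opponent picks $p_0$ or $p_1$ as the next state. The machine accepts if the player can guarantee reaching the accepting state. Every alternating machine can be put in this form without extra space. By adding idle rules, we may assume that every non-accepting state has a rule.

**Lemma 5.** Fix such a machine. Let $b\ge2$ be such that $s=\binom b{\lfloor b/2\rfloor}$ is at least the size of its tape alphabet, and let $m\ge1$. For any initial circular tape of $s^m$ squares, there is a program $\Pi$ with $(m+3)b+4$ cells, $O(ms^2b)$ straight locations and $O(1)$ other locations such that $T(\Pi)$ is finite exactly when the machine accepts. Moreover, $T(\Pi)$ is at least the number of steps the player needs to guarantee acceptance.

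*Proof.* A *variable* consists of $b$ cells. Its $s$ values are represented by the subsets of size $\lfloor b/2\rfloor$. Reserve one scratch variable and two scratch cells.

Any assignment $x\leftarrow F(x_1,x_2)$, with $x_1,x_2$ distinct variables, can be carried out by $O(s^2b)$ gates. First clear the scratch variable. For each pair of values $(\alpha_1,\alpha_2)$, compute the conjunction of the cells representing them, using the two scratch cells alternately and clearing each before it is written. Since all representing subsets have the same size, this conjunction holds only for the actual values. Use gates $\mathrm{and}(\mathit{on},\cdot,\cdot)$ to add it to the scratch variable's cells for $F(\alpha_1,\alpha_2)$. Finally, clear $x$ and copy the scratch variable into it. The same method sets $\mathit{err}$ under any condition on two variables.

The family $\mathcal X$ has one content for each tape square. It stores the symbol of the square, a flag initially equal to $0$, and the $m$ base-$s$ digits of the square's offset from the head, modulo $s^m$. The routine for a rule $(p,a,a',\Delta,p_0,p_1)$ is:

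1. Set the flag to $1$ if all digits are zero, and to $0$ otherwise.
2. Set $\mathit{err}$ if the flag is $1$ and the symbol is not $a$.
3. If the flag is $1$, replace the symbol by $a'$.
4. Subtract $\Delta$ from the offset digit by digit, using the flag for the carry or borrow.

This takes $O(m)$ assignments.

The accepting state is a final location, and every other machine state is a choice location. From there, one instruction leads to the routine of each rule of that state. The routine ends in a branch location with instructions to $p_0$ and $p_1$.

Exactly one content has offset zero. A rule that does not match the scanned symbol sets $\mathit{err}$ in that content, and $\mathit{err}$ is never cleared. A matching rule updates all contents correctly. Winning strategies for $\Pi$ therefore correspond to accepting strategies for the machine, and each machine step takes at least one move. ∎

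**Theorem 2.** Solvability under the supervisor-only hand-over is 2EXPTIME-complete. It remains so for plants with two fault types, pure alarm estimates, $\Sigma_c=\emptyset$ and $\Sigma_{en}\subseteq\Sigma_o$.

*Proof.* Membership is part of Theorem 1. By [17], every language in 2EXPTIME is accepted by an alternating machine using space $2^{P(|\omega|)}$ on input $\omega$, for some polynomial $P$. Apply Lemmas 5 and 4 with a constant $b$ and with $m$ polynomial in $|\omega|$, large enough that the tape does not wrap around. The input occupies squares $0,\dots,|\omega|-1$, and the head starts at square $0$. The post-alarm automaton is built in polynomial time.

There are exponentially many followers, but a deterministic automaton of polynomial size accepts their characteristic words. It reads the digits of the offset first, most significant first. It remembers its position, the part of the current digit read so far, and the minimum of $|\omega|$ and the value read so far. The final minimum determines the initial symbol, and all remaining bits are fixed. The leader adds one more word. The second construction of Lemma 3 completes the reduction. ∎

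By the time hierarchy theorem, this problem is not in EXPTIME. Yet the plants used in the proof have delay $0$ as soon as the agent is told the alarm estimate.

### E. Worst-case delays

**Theorem 3.** As $n\to\infty$,
$$
\begin{aligned}
\log W_{\rm both}(n)&=n-O(\log n),\\
\log W_{\rm neither}(n)&=n-O(\log n),\\
\log W_{\rm agent}(n)&=n^2/8+O(n\log n),\\
\log\log W_{\rm sup}(n)&=(1+o(1))\,n.
\end{aligned}
$$
All lower bounds hold with two fault types. The first three need only the disabling of observable events. The last needs only the forcing of observable events, and holds with pure alarm estimates.

*Proof.* The upper bounds follow from Theorem 1.

Take $r=1$ and $m=n-O(\log n)$ in Proposition 2. There is a single alarm estimate, so all hand-overs coincide. This gives the first two lower bounds.

Next take $r=\lfloor n'/4\rfloor$ and $m=\lfloor n'/2\rfloor$, where $n'=n-O(\log n)$ is chosen to keep the width at most $n$. Then $rm=n^2/8-O(n\log n)$, which gives the third.

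For the last, use a deterministic machine on a circular tape of $L$ squares, one of them marked. It increments a binary counter on the other squares, starting from zero, and accepts on overflow. This takes at least $2^{L-1}$ steps. Apply Lemmas 5 and 4 with $b=\lceil\log n\rceil$ and $m\le n$. Since $s\le2^b\le2n$, the width is at most $mb+O(\log n)$. We can therefore choose $mb=n-O(\log n)$ with width at most $n$. Since $s\ge2^b/(b+1)$,
$$\log L=m\log s\ge m\big(b-\log(b+1)\big)=n-O\!\left(\frac{n\log\log n}{\log n}\right).$$
The optimal delay is finite and at least $2^{L-1}$. ∎

**Corollary 1.** Take the largest finite optimal delay over all hand-overs and all plants of width at most $n$. It is $2^{\Theta(n^2)}$ when control is restricted to disabling observable events. It is $2^{2^{(1+o(1))n}}$ when control is restricted to forcing observable events.

*Proof.* Combine parts 4) and 1) of Theorem 1 with Theorem 3. ∎

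With the first construction of Lemma 3, the plants in Theorem 3 have $O(n)$ states in all. If the number of events is unrestricted, the three growth rates are therefore also $2^{\Theta(|Q|)}$, $2^{\Theta(|Q|^2)}$ and $2^{2^{\Theta(|Q|)}}$.

For a fixed plant, more information never increases the optimal delay. The value $W_{\rm neither}$ is small because the slower plants become unsolvable when neither party is told.

## VI. Application to a Lighting System

We illustrate the hand-overs on a two-lamp variant of the office in [1]. After the alarm, a state is a pair $(i,J)$. Here $i\in\{L,R\}$ is the failed lamp and $J\subseteq\{L,R\}$ is the set of lamps switched on.

The commands $L_{on},L_{off},R_{on},R_{off}$ are observable, controllable and forcible. Each is defined when it changes $J$. Every state also has an observable, uncontrollable sensor loop. It is labeled *lit* if $J\setminus\{i\}\ne\emptyset$ and *dark* otherwise. Suppose the alarm estimates are
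$$y_1=\{(L,\{L\})\},\quad y_2=\{(R,\{R\})\},\quad y_3=\{(L,\{L,R\}),(R,\{L,R\})\}.$$
To *wait* means to disable all commands and force nothing.

*Both are told.* Only $y_3$ is ambiguous. Its two states have the same active events, so one observation is not enough. Forcing $L_{off}$ and then waiting separates them. The optimal delay is $2$.

*Only the agent is told.* No command is defined throughout $y_1\cup y_2\cup y_3$, so the supervisor cannot prevent a first reading *lit*. This reading leaves $y_3$ unchanged and rules out the other alarms. Waiting once and then proceeding as above is optimal, with delay $3$.

*Only the supervisor is told.* It waits at $y_1$, forces $R_{off}$ at $y_2$, and forces $L_{off}$ at $y_3$. The first event tells the agent which alarm occurred, and one sensor reading then resolves $y_3$. The optimal delay is $2$.

*Neither is told.* A first reading *dark* leaves the estimate $y_1\cup y_2$. Its two states have no command in common, and *dark* can repeat forever. The problem is unsolvable.

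## VII. Conclusions

We have studied what must cross the switch between fault detection and active isolation. For solvable instances of width $n$, equal messages keep the optimal delay below $2^n$. A better informed agent raises the worst-case exponent to about $n^2/8$. A better informed supervisor can need a doubly exponential delay, and deciding solvability is then 2EXPTIME-complete. When control acts only on observable events, this second exponential requires forcing.

We have not determined the exact complexity of the supervisor-only problem when only observable events can be disabled and none can be forced. It also remains to be seen whether the lower bounds for forcing persist under the forcing rule of [6].
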